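\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\bm V}
\newcommand{\A}{\bm A}
\newcommand{\X}{\bm X}
\newcommand{\G}{\bm G}
\newcommand{\W}{\bm W}
\newcommand{\Z}{\bm Z}
\newcommand{\bH}{\bm H}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bTh}{\bm\Theta}
\newcommand{\bmu}{\bm\mu}
\newcommand{\One}{\bm 1}
\newcommand{\e}{\bm e}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
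\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\kl}{kl}

\title{The Sample Complexity of Learning Sparse Contextual Bigrams with Linear Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model must learn both where to look in its context and what to do with the token it finds there. The Sparse Contextual Bigram (SCB) of Ren, Wang and Lee isolates these two tasks. They proved that a one-layer linear transformer learns SCB from $\poly(T)$ samples, where $T$ is the sequence length, and conjectured that efficient training cannot avoid this cost. We disprove the conjecture and determine the sample complexity. With $N$ tokens and $Q$ relevant positions, a gradient-based algorithm reaches any squared error $\eps\lesssim 1/(Q\log(NQ))$ from
\[
O\left(\frac{N(N+Q)}{\eps}+\frac{N^2Q\log T}{\log(1+N/Q)}+N^2Q^2\sqrt{\log T}\right)
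\]
samples. The sum of the first two terms is the minimax sample complexity, up to a constant factor. The third term is matched by a lower bound for polynomial tests of degree $O(\log T)$. We also show that four mini-batch gradient steps from the original deterministic initialization already achieve logarithmic dependence on $T$.
\end{abstract}

\section{Introduction}

A transformer trained from scratch faces a circular problem. The attention layer cannot tell which positions matter until the output layer knows how to use them, and the output layer receives little signal while attention is spread over a long context.

Ren, Wang and Lee \cite{RWL} introduced a model in which the cost of this problem can be measured. In their \textbf{Sparse Contextual Bigram} (SCB), the last token selects at most $Q$ of the $T$ earlier positions, and an unknown Markov kernel on $N$ tokens is applied to the token at one of them. Their main result \cite[Theorem 3.1]{RWL} is that a linear transformer learns SCB with $\poly(T)$ samples in a first stage and $\poly(N,Q,1/\eps,\log T)$ samples afterwards. Each batch in the first stage has size at least of order $T^2Q^4N^5$ \cite[Lemma D.1]{RWL}. They conjecture that polynomial dependence on $T$ is unavoidable in polynomial time \cite[Section 3.2]{RWL}, and they close by asking whether the first stage can be improved.

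We answer this question, with matching upper and lower bounds. Our results are the following.
\begin{itemize}
\item \textbf{Sample complexity:} For the same data, architecture and squared loss, we give a gradient-based algorithm whose \emph{total} sample size is the bound in the abstract (Theorem~\ref{thm:main}). It recovers the relevant positions exactly. It needs neither the condition $T\ge(NQ)^{10}$ of \cite{RWL} nor knowledge of the norms of the ground truth.
\item \textbf{Convergence from gradient noise:} Four preconditioned gradient steps on fresh batches, with thresholding and rounding, learn SCB from $\poly(N,Q,1/\eps)\log T$ samples (Theorem~\ref{thm:sgd}). So the conjecture fails even for the kind of algorithm that suggested it.
\item \textbf{Minimax rate:} The first two terms of our bound are necessary for every estimator, and together they suffice for an exhaustive search (Theorem~\ref{thm:minimax}).
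\item \textbf{Computational barrier:} The third term is necessary for polynomial tests of logarithmic degree, including its factor $\sqrt{\log T}$ (Theorem~\ref{thm:lowdeg}).
\end{itemize}

\subsection{Related works}

\textbf{Training dynamics of transformers.} The closest work is \cite{RWL}, and we know of no later improvement of its bound for SCB. We reuse its preconditioning and its formulas for the expected gradients. Its transfer learning theorem shows that an output layer correlated with the truth removes the need for $\poly(T)$ samples. Theorem~\ref{thm:sgd} builds on that observation and obtains the correlation without pretraining. Wang et al.\ \cite{WWHL}, Zhang et al.\ \cite{ZZGC} and Y\"uksel et al.\ \cite{YAF} study how positional attention is learned on other tasks. Analyses based on a few large gradient steps appear in \cite{DLS,BCBJB}, and Vural et al.\ \cite{VBSW} give one with finite samples for token retrieval. Edelman et al.\ \cite{EGKZ} prove capacity bounds for attention that are logarithmic in $T$, without an optimization guarantee.

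\textbf{Sparse estimation and distribution testing.} SCB is related to the mixture transition distribution model of Raftery \cite{Raf}. For that model, Ost and Takahashi \cite{OT} select sparse lags from one trajectory under positivity and weak dependence conditions. Their lags do not depend on the last token. One version of our first stage is an analogue of diagonal thresholding for sparse PCA \cite{JL}. Its statistic counts collisions \cite{GR} between two samples, as does the bipartite tester of \cite{DGKR}. The tails of collision statistics are studied in \cite{DGPP,Sko,GP}, where frequently repeated symbols emerge as an obstacle at high confidence. We prove the tail bounds that we need directly.

\textbf{Low-degree lower bounds.} We use the low-degree likelihood ratio \cite{Hop,KWB}, in the samplewise form of \cite{BBHLS}. The resulting gap resembles the one in sparse PCA \cite{BR}.

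\subsection{Outline of this paper}
Section~\ref{sec:setup} defines the task, the model and the algorithm. Section~\ref{sec:results} states the training guarantees and explains each stage. Section~\ref{sec:opt} states the optimality results. All proofs are in the appendices.

\section{Setup}\label{sec:setup}

The data model and the architecture are those of \cite{RWL}.

\textbf{Notations.} We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, which for matrices are the Frobenius ones. For matrices with $N$ columns, $\ip{\A}{\bm B}_\mu=\operatorname{Tr}(\A\diag(\bmu)\bm B^\top)$, and $\norm{\cdot}_\mu$ is the associated norm. For $\V\in\R^{N\times N}$ put
\[
\bar\V=\V-\bmu\One^\top,\qquad K_V=\norm{\bar\V}_\mu^2 .
\]
We call $\V$ \emph{feasible} if $\One^\top\V=\One^\top$ and $\V\bmu=\bmu$. In that case $K_V=\norm{\V}_\mu^2-\norm{\bmu}^2$. The symbols $O$, $\lesssim$ and $\asymp$ hide constants that depend only on the constant $C$ of Assumption~\ref{ass}. The letter $M$ denotes a sufficiently large constant of this kind. Throughout, $\eps\in(0,1]$, $\delta\in(0,1/4]$, and
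\[
L=\log(NT/\delta),\qquad \Lambda=\log(NQ/\delta),\qquad \kappa=\log(1+N/Q).
\]

\subsection{Data-generating model: Sparse Contextual Bigram}

Let $T\ge\max\{Q,2\}$. Let $\bP\in\R^{N\times N}$ be column-stochastic, and let $\bmu$ be a distribution with $\bP\bmu=\bmu$. Let $\bQ=(\bm q^{(1)},\dots,\bm q^{(N)})\in\R^{T\times N}$ have probability vectors as columns, and let $S_k$ be the support of $\bm q^{(k)}$.

A sample consists of i.i.d.\ tokens $x_1,\dots,x_{T+1}\sim\bmu$ and a label $y$. When $x_{T+1}=k$, a hidden position $s\sim\bm q^{(k)}$ is drawn, and $y$ is drawn from column $x_s$ of $\bP$. Different samples are independent.

\begin{assumption}\label{ass}
There is a constant $C\ge1$ such that:
\begin{itemize}
\item[(a)] $|S_k|\le Q$ for all $k$;
\item[(b)] $q^{(k)}_t\in[1/(CQ),C/Q]$ for $t\in S_k$, and $\mu_k\in[1/(CN),C/N]$ for all $k$;
\item[(c)] $K_P\ge\norm{\bmu}^2$.
\end{itemize}
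\end{assumption}

These are conditions (a)--(c) of \cite[Assumption 2.1]{RWL}. They imply $|S_k|\ge Q/C$ and $K_P\ge1/N$. The learner knows $\bmu$, $Q$ and $C$. We call $(k,t)$ \emph{relevant} if $t\in S_k$. We call $(\V,\A)$ \emph{$\eps$-accurate} if
\[
\norm{\V-\bP}_\mu^2\le\eps\quad\text{and}\quad\norm{\A-\bQ}_\mu^2\le\eps .
\]

\subsection{Transformer architecture}

The parameters are an output layer $\V\in\R^{N\times N}$ and an attention layer $\A=(\bm a^{(1)},\dots,\bm a^{(N)})\in\R^{T\times N}$. With $\X=(\e_{x_1},\dots,\e_{x_T})$, the prediction is $\V\X\bm a^{(x_{T+1})}$ and the loss is
\[
l(\V,\A)=\tfrac12\norm{\e_y-\V\X\bm a^{(x_{T+1})}}^2 .
\]
We write $l^{(B)}$ for its average over a batch of $B$ samples. The initialization is $\V_0=\bmu\One^\top$ and $\A_0=\One\One^\top/T$.

\subsection{Training algorithm}

A \emph{$\V$-step} and an \emph{$\A$-step} are the following updates, each computed on a fresh batch:
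\begin{align}
\V'&=\V-\eta_V\hat\nabla_{\V}l^{(B)},\qquad \hat\nabla_{\V}l:=(\nabla_{\V}l)\diag(\bmu)^{-1}(\bm I-\bmu\One^\top),\label{eq:V}\\
\A'&=\A-\eta_A(\nabla_{\A}l^{(B)})\diag(\bmu)^{-1}.\label{eq:A}
\end{align}
These are the preconditioned steps of \cite{RWL} with one change. The last factor in \eqref{eq:V} enforces $\V\bmu=\bmu$ by the orthogonal projection for $\ip{\cdot}{\cdot}_\mu$, where \cite{RWL} uses the Euclidean projection. The two agree when $\bmu$ is uniform.

Stage 1 of Algorithm~\ref{alg} has two versions. The \emph{SGD version} takes one step of each kind. The \emph{probing version} evaluates the attention gradient at fixed perturbations of $\V_0$. To define it, let $\phi(x)\in\R^N$ and $\bm U^{ij}\in\R^{N\times N}$ have entries
\[
\phi_j(x)=\frac{\ind\{x=j\}-\mu_j}{\sqrt{\mu_j}},\qquad U^{ij}_{yx}=\phi_i(y)\phi_j(x).
\]
A \emph{stratified batch} is formed by drawing $\lceil 2CNm\rceil$ samples and keeping the first $m$ with each value of $x_{T+1}$. On such a batch, define $\bH_{k,t}\in\R^{N\times N}$ by
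\begin{equation}\label{eq:H}
(\bH_{k,t})_{ij}=\frac N2\Big[\partial_{a^{(k)}_t}l^{(Nm)}(\V_0-\bm U^{ij},\A_0)-\partial_{a^{(k)}_t}l^{(Nm)}(\V_0+\bm U^{ij},\A_0)\Big].
\end{equation}

The thresholds are $\gamma=1/(C^{3/2}Q)$ and $\lambda=c_0\delta^{3/2}/(2CNQ)$, where $c_0$ is the constant of Lemma~\ref{lem:seed}. With $m_0=NQ(L/\kappa+\Lambda)$, the batch sizes are the following, rounded up:
\begin{gather*}
m=M\big(m_0+NQ^2\sqrt L\big),\qquad B_1=MN^3Q(N+Q)L/\delta^3,\\
B_2=MN(N+Q)\big(\log(1/\delta)/\eps+Q\Lambda\big).
\end{gather*}
A run in which some step is undefined counts as a failure.

\begin{algorithm}[ht]
\caption{Training from scratch}\label{alg}
\begin{algorithmic}
\State \textbf{Stage 1, probing version:} Compute $\bH_{k,t}$ and $\bH'_{k,t}$ on two independent stratified batches. Set $\hat S_k=\{t:\ip{\bH_{k,t}}{\bH'_{k,t}}\ge\gamma^2/2\}$ and $\V_1=\V_0$.
\State \textbf{Stage 1, SGD version:} Use batch size $B_1$. Take a $\V$-step from $(\V_0,\A_0)$ to $\V_1$, with $\eta_V>0$ chosen so that $K_{V_1}=1/N$. Take an $\A$-step from $(\V_1,\A_0)$ to $\A'$, with $\eta_A=N$. Set $\hat S_k=\{t:|A'_{tk}|>\lambda\}$.
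\State \textbf{Rounding:} Let column $k$ of $\A_1$ be the uniform distribution on $\hat S_k$.
\State \textbf{Stage 2:} Take a $\V$-step from $(\V_1,\A_1)$ to $\V_2$, with $\eta_V=1/\norm{\A_1}_\mu^2$ and batch size $B_2$.
\State \textbf{Stage 3:} Take an $\A$-step from $(\V_2,\A_1)$ on the coordinates $t\in\hat S_k$ only, with $\eta_A=1/K_{V_2}$ and batch size $B_2$. Divide each column by its sum to get $\A_2$.
\State \textbf{Output:} $(\V_2,\A_2)$.
\end{algorithmic}
\end{algorithm}

\section{Results for training from scratch}\label{sec:results}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the probing version of Algorithm~\ref{alg} finds $\hat S_k=S_k$ for all $k$ and returns an $\eps$-accurate pair. It evaluates $4N^2+2$ mini-batch gradients, and its total number of samples is
\[
O\left(\frac{N(N+Q)\log(1/\delta)}{\eps}+\frac{N^2QL}{\log(1+N/Q)}+N^2Q^2\sqrt L+N^2Q\Lambda\right).
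\]
\end{theorem}

Take $\delta=1/4$, $T\ge N$ and $\eps\lesssim1/(Q\log(NQ))$. Then $L\asymp\log T$ and the first term absorbs the last, which gives the bound in the abstract. The restriction on $\eps$ is mild, since $\A=\bm 0$ already has squared error at most $C/Q$.

\begin{theorem}[Four gradient steps]\label{thm:sgd}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the SGD version of Algorithm~\ref{alg} finds $\hat S_k=S_k$ for all $k$ and returns an $\eps$-accurate pair. It takes four gradient steps, and its total number of samples is
\[
O\left(\frac{N(N+Q)\log(1/\delta)}{\eps}+\frac{N^3Q(N+Q)L}{\delta^3}\right).
\]
\end{theorem}

Both versions run in polynomial time, so either theorem disproves the conjecture of \cite{RWL}. The rest of this section describes the ideas of the proofs.

\subsection{The population process}

By Lemmas~\ref{lem:V} and~\ref{lem:A}, the step sizes $\eta_V=1/\norm{\A}_\mu^2$ and $\eta_A=1/K_V$ give
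\begin{equation}\label{eq:pop}
\E\bar\V'=\frac{\ip{\A}{\bQ}_\mu}{\norm{\A}_\mu^2}\,\bar\bP,\qquad
\E\A'=\rho(\V)\,\bQ,\quad\text{where }\rho(\V):=\frac{\ip{\bar\V}{\bar\bP}_\mu}{K_V}.
\end{equation}
In expectation, one step moves either layer to a multiple of its target. The task is to keep that multiple above the sampling noise.

\subsection{Stage 1: finding the relevant positions}

At $\A_0$ the expected gradient of $\V$ is of order $1/T$. This is the reason for the conjecture in \cite{RWL}. However, training does not need to detect this mean. The matrix $\V$ has only $N^2$ entries, and the \emph{noise} in its first gradient has correlation at least of order $1/N$ with $\bar\bP$, whatever $T$ is. The sign of the correlation is random, but it does not affect the support of $\rho(\V_1)\bQ$. An $\A$-step with small entrywise error therefore reveals every $S_k$. The set $\hat S_k$ consists of the coordinates that would survive an $\ell_1$-proximal step of strength $\lambda$.

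A single random direction wastes most of the signal. The probing version uses all $N^2$ directions on the same data. Its score has mean zero at irrelevant pairs and mean at least $\gamma^2$ at relevant ones. Since there are up to $NT$ irrelevant pairs, we need the far tail of the score. The tail has a Gaussian part, which costs $N^2Q^2\sqrt L$ samples. It also has a Poisson part, caused by a few values of $(y,x_t)$ that repeat many times, which costs $N^2QL/\kappa$ samples.

\subsection{Stage 2: learning the transition matrix}

If $\bm a^{(k)}$ is uniform on $S_k$, then $\ip{\bm a^{(k)}}{\bm q^{(k)}}=1/|S_k|=\norm{\bm a^{(k)}}^2$, whatever the true weights are. By \eqref{eq:pop}, a single $\V$-step then gives an unbiased estimate of $\bP$.

\subsection{Stage 3: learning the attention weights}

Once $\V_2$ is close to $\bP$, the factor $\rho(\V_2)$ is bounded below by a constant. One $\A$-step estimates $\rho(\V_2)\bQ$, and normalizing the columns removes the unknown factor. Thresholding is used only to select positions, so it leaves no bias in the output.

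\section{Results on optimality}\label{sec:opt}

Let $n^\star$ be the smallest $n$ for which some estimator, given $n$ samples, is $\eps$-accurate with probability at least $3/4$ on every instance satisfying Assumption~\ref{ass}. In this section we work in the long-sequence regime of \cite{RWL}.

\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Let $C,N,Q\ge2$, $T\ge(NQ)^{10}$ and $\eps\le1/(120\,Q\log(NQ))$. Then
\[
n^\star\asymp\frac{N(N+Q)}{\eps}+\frac{N^2Q\log T}{\log(1+N/Q)} .
\]
The lower bound holds even if the estimator is given $\bP$.
\end{theorem}

In this range, the probing version of Algorithm~\ref{alg} is therefore optimal among all estimators when $\log T\ge Q^2\kappa^2$ or $\eps\le1/(Q^2\sqrt{\log T})$. Otherwise the term $N^2Q^2\sqrt{\log T}$ can dominate. The next theorem accounts for it.

Say that a function of $n$ samples has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ samples. This includes all polynomials of degree at most $D$ in the one-hot encoding of the data. Let $\Pr_0$ be the law under which all tokens and labels are independent and uniform.

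\begin{theorem}[Low-degree lower bound]\label{thm:lowdeg}
Let $N$ be even, $Q\ge2$ and $T\ge(NQ)^{10}$. There is a prior on instances satisfying Assumption~\ref{ass}, with uniform $\bmu$, whose data law $\Pr_1$ has the following property. If $D\ge1$ and
\[
n\le\frac{N^2Q^2\log T}{8\sqrt D},
\]
then every $F$ of degree at most $D$ satisfies $|\E_1F-\E_0F|\le T^{-3/20}\sqrt{\Var_0F}$.
\end{theorem}

For $D\asymp\log T$, the usual proxy for polynomial time, the threshold is of order $N^2Q^2\sqrt{\log T}$. This is the third term of our upper bound. An accurate learner yields a test between $\Pr_0$ and $\Pr_1$ with $O(NQ)$ further samples (Appendix~\ref{app:lowdeg}), so the theorem is evidence that efficient learners need this term. The gap can be polynomial. For $Q=N$, $T=N^{20}$ and $\eps\asymp1/(N\log N)$, the minimax rate is $N^3\log N$, while the low-degree threshold is $N^4\sqrt{\log N}$.

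\section{Conclusion and discussion}

A linear transformer can learn SCB from scratch with a number of samples logarithmic in the sequence length. We determined the minimax sample complexity up to constants, and gave a gradient-based algorithm that attains the larger of this rate and the low-degree threshold. It remains open whether descent steps on fresh batches can match Theorem~\ref{thm:main} in $N$ and $Q$. So does the second question of \cite{RWL}, which concerns learning from one long generated sequence.

\appendix

\section{Limitation}

As in \cite{RWL}, the architecture is simplified, the context tokens are independent, $\bmu$ is known, and training is divided into stages by hand. The probing version uses only gradients of the loss, but its first stage is a screening rule and not a descent step. The optimality results are worst-case over Assumption~\ref{ass} and concern constant failure probability. Theorem~\ref{thm:lowdeg} is unconditional for low-degree functions, but it does not prove hardness for all efficient algorithms. Low-degree predictions are known to fail for some problems \cite{BHJK}.

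\section{Probabilities, expectations, and variances}

From now on $b=CN$, so that $\mu_k\ge1/b$. Since $\kappa\le N/Q$, $\kappa\le\log(1+N)$ and $\Lambda\le L$, we have
\begin{equation}\label{eq:m0}
\kappa\le\sqrt N,\qquad m_0\ge Q^2L+NQ\Lambda\ge Q(N+Q)\Lambda .
\end{equation}
When we condition on $x_{T+1}=k$, we write $\E_k$ for the expectation and drop the superscript $(k)$.

\subsection{Probabilities}

Given $x_{T+1}$, the hidden position $s$, the token $x_s$ and the label $y$, the remaining tokens are i.i.d.\ with law $\bmu$. Also $y\sim\bmu$ given $x_{T+1}$ and $s$. Hence
\begin{equation}\label{eq:pair}
\Pr(y=i,\,x_t=j\mid x_{T+1}=k)=\mu_i\mu_j+q_t\mu_j\bar P_{ij}.
\end{equation}

By the Chernoff bound, forming a stratified batch fails with probability at most $Ne^{-m/4}$. Given success, the kept samples are independent, and those with last token $k$ follow the law conditioned on $x_{T+1}=k$.

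\subsection{Gradients and expectations}

The two expectation formulas below appear in \cite[Appendix B]{RWL}. We include their short proofs.

\begin{lemma}\label{lem:V}
Let $\V$ be feasible, and let the columns of $\A$ be probability vectors. A $\V$-step preserves feasibility, and
\[
\E\hat\nabla_{\V}l=\norm{\A}_\mu^2\,\bar\V-\ip{\A}{\bQ}_\mu\,\bar\bP .
\]
If $K_V\le1/N$, then $\norm{\hat\nabla_{\V}l}_\mu\lesssim\sqrt N$ and $\E\norm{\hat\nabla_{\V}l}_\mu^2\lesssim N\norm{\A}_\mu^2$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:gradV}
\hat\nabla_{\V}l=(\V\X\bm a-\e_y)\bm z^\top,\qquad \bm z=\sum_ta_t(\e_{x_t}/\mu_{x_t}-\One).
\end{equation}
Feasibility is preserved because $\One^\top(\V\X\bm a-\e_y)=0$ and $\bm z^\top\bmu=0$. The summands of $\bm z$ are independent and centered, so $\E_k[\V\X\bm a\bm z^\top]=\norm{\bm a}^2\bar\V$. By \eqref{eq:pair}, $\E_k[\e_y\bm z^\top]=\ip{\bm a}{\bm q}\bar\bP$. Averaging over $k$ gives the expectation.

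If $K_V\le1/N$, each column of $\V$ has squared norm at most $b\norm{\V}_\mu^2\lesssim1$. Thus $\norm{\hat\nabla_{\V}l}_\mu^2\lesssim\sum_j\mu_jz_j^2$. This sum is at most $b$ by convexity, and its conditional mean is $(N-1)\norm{\bm a}^2$.
\end{proof}

\begin{lemma}\label{lem:A}
Let $\V$ be feasible with $K_V\ge1/(4N)$. Let the columns of $\A$ be probability vectors with entries at most $C/Q$. An $\A$-step with $\eta_A=1/K_V$ and batch size $B$ gives $\A'=\rho(\V)\bQ+\bm\Delta$. Here $\bm\Delta$ is the average of $B$ independent copies of $\Z-\E\Z$, only column $x_{T+1}$ of $\Z$ can be nonzero, and
\[
|Z_{tk}|\lesssim N^2,\qquad \E Z_{tk}^2\lesssim N(N+Q)/Q .
\]
\end{lemma}

\begin{proof}
Let $\bm v_x$ be column $x$ of $\V$. Then
\begin{equation}\label{eq:gradA}
\partial_{a^{(k)}_t}l=\ind\{x_{T+1}=k\}\,\xi_t,\qquad \xi_t=\ip{\bm v_{x_t}}{\V\X\bm a-\e_y}.
\end{equation}
We have $\E_k\ip{\bm v_{x_t}}{\V\X\bm a}=\norm{\bmu}^2+a_tK_V$. By \eqref{eq:pair}, $\E_kV_{yx_t}=\norm{\bmu}^2+q_t\ip{\bar\V}{\bar\bP}_\mu$. This proves the formula for $\A'$, with $Z_{tk}=-\ind\{x_{T+1}=k\}\xi_t/(\mu_kK_V)$.

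Since $1\le4NK_V$, we have $\norm{\V}_\mu^2\lesssim K_V$ and $\norm{\bm v_x}^2\le b\norm{\V}_\mu^2\lesssim NK_V$. Hence $|\xi_t|\lesssim NK_V$. Jensen's inequality and \eqref{eq:pair} give
\begin{align*}
\E_k\xi_t^2&\le2\sum_ua_u\,\E\big[\norm{\bm v_{x_t}}^2\norm{\bm v_{x_u}}^2\big]+2\E_kV_{yx_t}^2\\
&\le2(1+ba_t)\norm{\V}_\mu^4+2(C/N+q_t)\norm{\V}_\mu^2\ \lesssim\ K_V^2(1+N/Q).
\end{align*}
The bounds on $\Z$ follow from $\mu_k\ge1/b$.
\end{proof}

\subsection{Concentration}

We use two standard inequalities.

\begin{lemma}\label{lem:conc}
Let $\Z_1,\dots,\Z_n$ be independent random elements of a Euclidean space, and let $\bm D=\frac1n\sum_i(\Z_i-\E\Z_i)$.
\begin{itemize}
\item[(a)] \textup{(Talagrand's inequality \cite{Mas}.)} Let $\mathcal W$ be a bounded set such that $|\ip{\bm w}{\Z_i}|\le h$ and $\frac1n\sum_i\E\ip{\bm w}{\Z_i}^2\le v$ for all $\bm w\in\mathcal W$. Put $Y=\sup_{\bm w\in\mathcal W}|\ip{\bm w}{\bm D}|$. For $r>0$, with probability at least $1-e^{-r}$,
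\[
Y\le2\E Y+O\big(\sqrt{vr/n}+hr/n\big).
\]
\item[(b)] \textup{(Bennett's inequality \cite{BLM}.)} If the $Z_i$ are centered scalars with $|Z_i|\le h$ and average variance at most $v$, then for $x>0$,
\[
\Pr(D\ge x)\le\exp\Big(-\frac{nx}{2h}\log\Big(1+\frac{hx}{v}\Big)\Big).
\]
\end{itemize}
\end{lemma}

We mostly apply (a) to the unit ball. Suppose $\norm{\Z_i}\le h$, $\E\norm{\Z_i}^2\le v_1$, and $\E\ip{\bm w}{\Z_i}^2\le v$ for all unit $\bm w$. Then, with probability at least $1-e^{-r}$,
\begin{equation}\label{eq:bern}
\norm{\bm D}\lesssim\sqrt{v_1/n}+\sqrt{vr/n}+hr/n .
\end{equation}
One may always take $v=v_1$. For scalars and $r\ge1$ this is Bernstein's inequality.

\section{Stage 1: finding the relevant positions}

\subsection{The SGD version}

\begin{lemma}[Correlation from noise]\label{lem:seed}
There is $c_0>0$, depending only on $C$, such that $|\rho(\V_1)|\ge c_0\delta^{3/2}/N$ with probability at least $1-\delta/4$.
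\end{lemma}

\begin{proof}
Let $\G=-\hat\nabla_{\V}l^{(B_1)}(\V_0,\A_0)$. Then $\bar\V_1=\G/(\sqrt N\norm{\G}_\mu)$, so
\[
\rho(\V_1)=\sqrt N\,\ip{\G}{\bar\bP}_\mu/\norm{\G}_\mu .
\]
Put $f(i,j)=\ip{\e_i-\bmu}{\bar\bP\e_j}$. By \eqref{eq:gradV}, $T\ip{\G}{\bar\bP}_\mu$ is the average of $B_1$ independent copies of $\zeta=\sum_{t\le T}f(y,x_t)$.

Let $\nu^2=\sum_{i,j}\mu_i\mu_jf(i,j)^2$, so that $|f|\le b\nu$. Each column of $\bar\bP$ sums to zero, so subtracting a constant from its entries cannot decrease its norm. Hence $\nu^2\ge K_P/b$. Also $\sum_j\mu_jf(i,j)=0$ for all $i$. Given $(x_{T+1},s,x_s,y)$, the $T-1$ terms of $\zeta$ with $t\ne s$ are therefore i.i.d.\ and centered. It follows that
\[
\Var\zeta\ge(T-1)\nu^2,\qquad \E(\zeta-\E\zeta)^4\lesssim T^2(b\nu)^4\lesssim N^4(\Var\zeta)^2 .
\]
By Cauchy--Schwarz, $\E|\zeta-\E\zeta|^3\lesssim N^2(\Var\zeta)^{3/2}$. By the Berry--Esseen theorem, the standardized average falls in any fixed interval of length $\delta/8$ with probability at most $\delta/16+O(N^2/\sqrt{B_1})\le\delta/8$. So, with probability at least $1-\delta/8$,
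\begin{equation}\label{eq:small}
|\ip{\G}{\bar\bP}_\mu|\ge\frac{\delta}{16T}\sqrt{\frac{\Var\zeta}{B_1}}\gtrsim\delta\sqrt{\frac{K_P}{NTB_1}} .
\end{equation}

By Lemma~\ref{lem:V}, $\E\G=\bar\bP/T$. The same lemma and Markov's inequality give $\norm{\G-\E\G}_\mu\lesssim\sqrt{N/(\delta TB_1)}$ with probability at least $1-\delta/8$. Suppose both events hold.

If $\norm{\E\G}_\mu\ge2\norm{\G-\E\G}_\mu$, the cosine between $\G$ and $\bar\bP$ is at least $1/3$, so $\rho(\V_1)\ge\sqrt{NK_P}/3\ge1/3$. Otherwise $\norm{\G}_\mu\le3\norm{\G-\E\G}_\mu$. Then \eqref{eq:small} gives $|\rho(\V_1)|\gtrsim\delta^{3/2}\sqrt{NK_P}/N\ge\delta^{3/2}/N$.
\end{proof}

\begin{lemma}\label{lem:sgd}
In the SGD version, $\hat S_k=S_k$ for all $k$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Condition on $\V_1$, and assume the event of Lemma~\ref{lem:seed}. The entries of $\rho(\V_1)\bQ$ vanish at irrelevant pairs and have absolute value at least $2\lambda$ at relevant pairs. Lemma~\ref{lem:A} applies because $1/T\le1/Q$. By \eqref{eq:bern} and a union bound, with probability at least $1-\delta/4$,
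\[
\max_{t,k}|\Delta_{tk}|\lesssim\sqrt{\frac{N(N+Q)L}{QB_1}}+\frac{N^2L}{B_1}\lesssim\frac{\delta^{3/2}}{\sqrt M\,NQ}.
\]
For large $M$ this gives $\max_{t,k}|\Delta_{tk}|<\lambda$.
\end{proof}

\subsection{Tails of the collision statistic}

Let $p$ and $\pi$ be distributions on a finite set of cells. Let $\hat\pi$ and $\hat\pi'$ be the empirical distributions of two independent samples of size $m$ from $\pi$. Define
\[
\theta_c=\frac{\pi_c-p_c}{\sqrt{p_c}},\qquad g_c=\frac{\hat\pi_c-p_c}{\sqrt{p_c}},\qquad g'_c=\frac{\hat\pi'_c-p_c}{\sqrt{p_c}}.
\]
The \emph{collision statistic} with reference $p$ is $\ip{\bm g}{\bm g'}=\sum_c\hat\pi_c\hat\pi'_c/p_c-1$. In this subsection $m$ is arbitrary, and $M_1,M_2$ are sufficiently large constants.

\begin{lemma}\label{lem:coll}
Suppose $p_c\ge h^{-2}$ for all $c$. Let $r\ge1$, and let $\omega>0$ satisfy $\omega\ge\norm{\bm\theta}$. If
\[
m\ge M_1\Big(\frac{h\sqrt r}{\omega^2}+\frac r{\omega^2}+\frac{hr}{\omega}\Big),
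\]
then $|\ip{\bm g}{\bm g'}-\norm{\bm\theta}^2|\le\omega^2/10$ with probability at least $1-(h^2+4)e^{-r}$.
\end{lemma}

\begin{proof}
The vectors $\bm d=\bm g-\bm\theta$ and $\bm d'=\bm g'-\bm\theta$ are centered averages of copies of $\Z=\e_c/\sqrt{p_c}$ with $c\sim\pi$. We have $\norm{\Z}\le h$, and for unit $\bm w$,
\[
\E\ip{\bm w}{\Z}^2\le\max_c\pi_c/p_c\le v:=1+h\omega .
\]
Put $\tau=\sqrt{vr/m}+hr/m$, so that $\tau\le2\omega/\sqrt{M_1}$. There are at most $h^2$ cells. Applying \eqref{eq:bern} to at most $h^2+2$ scalar averages gives
\[
\norm{\bm d}_\infty\lesssim\tau,\qquad|\ip{\bm\theta}{\bm d}|+|\ip{\bm\theta}{\bm d'}|\lesssim\omega\tau .
\]

Next let $\norm{\bm d}_*^2=\sum_cd_c^2\pi_c/p_c$. Then $\norm{\bm d}_*$ is the Euclidean norm of a centered average of copies of $\e_c\sqrt{\pi_c}/p_c$. This vector has norm at most $h\sqrt v$ and second moment at most $v^2$ in every direction. Its mean squared norm is $\sum_c\pi_c^2/p_c^2\le h^2(1+\omega^2)$. By \eqref{eq:bern},
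\[
\norm{\bm d}_*\lesssim h(1+\omega)/\sqrt m+\sqrt v\,\tau .
\]

Finally, condition on $\bm d$. For a draw from the second sample, $\ip{\bm d}{\Z}$ is bounded by $h\norm{\bm d}_\infty$ and has second moment $\norm{\bm d}_*^2$. One more use of \eqref{eq:bern} gives
\[
|\ip{\bm d}{\bm d'}|\lesssim\norm{\bm d}_*\sqrt{r/m}+h\tau r/m\lesssim h(1+\omega)\sqrt r/m+\tau^2\lesssim\omega^2/M_1 .
\]
The total error is $O(\omega^2/\sqrt{M_1})$, and each of the at most $h^2+4$ bounds fails with probability at most $e^{-r}$.
\end{proof}

When $\pi=p$, the term $hr/\omega$ can be reduced by a logarithmic factor. We need this to match the lower bound.

\begin{lemma}\label{lem:null}
Suppose $\pi=p$ and $b^{-2}\le p_c\le C^4b^{-2}$ for all $c$. Let $r\ge1$ and $\kappa'=\log(1+b\gamma)$. If
\[
m\ge M_2\Big(\frac{b\sqrt r}{\gamma^2}+\frac b\gamma\Big(\frac r{\kappa'}+\log b\Big)\Big),
\]
then $|\ip{\bm g}{\bm g'}|\le\gamma^2/10$ with probability at least $1-(b^2+4)e^{-r}$.
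\end{lemma}

\begin{proof}
Put $\beta=b\gamma$. Fix a large constant $\beta_0$, depending only on $C$, and choose $M_2$ afterwards. If $\beta\le\beta_0$, then $r/\gamma^2+br/\gamma\lesssim br/(\gamma\kappa')$, because $\kappa'\le\beta\le\beta_0$. So Lemma~\ref{lem:coll} applies with $\omega=\gamma$. Now assume $\beta>\beta_0$, and put
\[
u=m\gamma/b\ge M_2(r/\kappa'+\log b).
\]
If cell $c$ contains $n_c$ points of the first sample, then $-C^2\gamma/\beta\le g_c\le\gamma n_c/u$. Call $c$ \emph{heavy} if $n_c>u/\kappa'$, and \emph{light} otherwise. As $\beta_0$ is large, we have $|g_c|\le\gamma/\kappa'\le\gamma/5$ on light cells and $|g_c|\le\gamma n_c/u$ on heavy cells.

\emph{Heavy cells.} We claim that, with probability at least $1-e^{-r}$, they contain fewer than $u/5$ points in total. If they do not, some set of at most $j=\lceil\kappa'\rceil$ cells contains at least $u/5$ points: take all heavy cells if there are at most $j$, and any $j$ of them otherwise. A fixed set of at most $j$ cells has mean count at most $jC^4u/\beta$. By the Chernoff bound, its count reaches $u/5$ with probability at most
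\[
(5ejC^4/\beta)^{u/5}\le e^{-u\kappa'/10}.
\]
There are at most $b^{2j}\le e^{4\kappa'\log b}$ nonempty sets of this kind, so the claim holds for $M_2\ge40$.

Apply the claim to both samples. We get $\sum_{c\text{ heavy}}|g_c|\le\gamma/5$ and $\norm{\bm g'}_\infty\le\gamma/5$. So the heavy cells of the first sample contribute at most $\gamma^2/25$ to $|\ip{\bm g}{\bm g'}|$.

\emph{Light cells.} By \eqref{eq:bern}, $\norm{\bm g}\lesssim b/\sqrt m+\sqrt{r/m}+br/m$. Condition on the first sample and apply \eqref{eq:bern} to the second. This gives
\[
\Big|\sum_{c\text{ light}}g_cg'_c\Big|\lesssim\norm{\bm g}\sqrt{\frac rm}+\frac{b\gamma}{\kappa'}\frac rm\lesssim\frac{b\sqrt r}m+\frac rm+b\Big(\frac rm\Big)^{3/2}+\frac{\beta}{\kappa'}\frac rm .
\]
We have $b\sqrt r/m\le\gamma^2/M_2$ and $r/m\le\gamma^2\kappa'/(M_2\beta)$. Since $\kappa'\le\beta$ and $(\kappa')^3\lesssim\beta$, each term is $O(\gamma^2/M_2)$. The total is at most $\gamma^2/10$, except with probability $4e^{-r}$.
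\end{proof}

\subsection{The probing version}

For $x\sim\bmu$ we have $\E\phi(x)=\bm 0$ and $\E\phi(x)\phi(x)^\top\preceq\bm I$. For all $x,x'$,
\begin{equation}\label{eq:phi}
\ip{\phi(x)}{\phi(x')}=\ind\{x=x'\}/\mu_x-1,\qquad\norm{\phi(x)}\le\sqrt b,\qquad\norm{\phi(x)}_1\le2\sqrt b .
\end{equation}
Let $\bTh$ have entries $\Theta_{ij}=\sqrt{\mu_j/\mu_i}\,\bar P_{ij}$. Then $\norm{\bTh}^2\ge NK_P/C\ge1/C$. Hence
\begin{equation}\label{eq:signal}
\omega_{k,t}:=q^{(k)}_t\norm{\bTh}\ge\gamma\quad\text{for every relevant pair }(k,t).
\end{equation}

\begin{lemma}\label{lem:H}
The matrix $\bH_{k,t}$ is the average of $\phi(y)\phi(x_t)^\top$ over the $m$ samples with last token $k$. Its mean is $q^{(k)}_t\bTh$.
\end{lemma}

\begin{proof}
Write $\bm U=\bm U^{ij}$. At $\V_0\pm\bm U$, formula \eqref{eq:gradA} reads
\[
\xi_t^\pm=\ip{\bmu\pm\bm U\e_{x_t}}{\bmu-\e_y\pm\bm U\X\bm a}.
\]
Since $\bmu^\top\bm U=\bm 0$, we get $(\xi_t^--\xi_t^+)/2=U_{yx_t}=\phi_i(y)\phi_j(x_t)$. Now use \eqref{eq:H}. The mean follows from \eqref{eq:pair}.
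\end{proof}

\begin{lemma}\label{lem:probe}
In the probing version, $\hat S_k=S_k$ for all $k$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Both batches are formed except with probability $2Ne^{-m/4}\le\delta/4$. Combine Lemma~\ref{lem:H} and \eqref{eq:phi} with the identity $(u-1)(v-1)=(uv-1)-(u-1)-(v-1)$. This gives
\[
\ip{\bH_{k,t}}{\bH'_{k,t}}=\Sigma_{yx}-\Sigma_y-\Sigma_x ,
\]
where the three terms are the collision statistics of $(y,x_t)$, $y$ and $x_t$, with references $\bmu\otimes\bmu$, $\bmu$ and $\bmu$. Put
\[
r=\log\big(16(b^2+4)NT/\delta\big)\lesssim L,\qquad r'=\log\big(16(b^2+4)NQ/\delta\big)\lesssim\Lambda .
\]
\begin{itemize}
\item Both marginals always equal $\bmu$. Lemma~\ref{lem:coll} with $h=\sqrt b$, $\omega=\gamma$ and parameter $r$ gives $|\Sigma_y|,|\Sigma_x|\le\gamma^2/10$. It requires $m$ of order $\sqrt NQ^2\sqrt L+Q^2L+\sqrt NQL$.
\item At an irrelevant pair, $(y,x_t)\sim\bmu\otimes\bmu$. Lemma~\ref{lem:null} with parameter $r$ gives $|\Sigma_{yx}|\le\gamma^2/10$. Since $\kappa'\ge\kappa/\sqrt C$ by concavity, it requires $m$ of order at most $NQ^2\sqrt L+m_0$.
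\item At a relevant pair, \eqref{eq:pair} gives $\bm\theta=q_t\bTh$. Lemma~\ref{lem:coll} with $h=b$, $\omega=\omega_{k,t}$ and parameter $r'$ gives $\Sigma_{yx}\ge9\gamma^2/10$. By \eqref{eq:signal}, it requires $m$ of order at most $NQ^2\sqrt\Lambda+Q(N+Q)\Lambda$.
\end{itemize}
By \eqref{eq:m0}, our choice of $m$ meets all three requirements. The failure probabilities sum to at most $\delta/4$. So the score is at most $3\gamma^2/10$ at every irrelevant pair and at least $7\gamma^2/10$ at every relevant pair.
\end{proof}

\section{Stages 2 and 3: learning the model}

\begin{lemma}\label{lem:final}
Suppose $\hat S_k=S_k$ for all $k$, and $\V_1$ is feasible with $K_{V_1}\le1/N$. Then $(\V_2,\A_2)$ is $\eps$-accurate with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $r=\log(6/\delta)$. We use three events, each of which fails with probability at most $\delta/6$.

\emph{Stage 2.} We have $\norm{\A_1}_\mu^2=\ip{\A_1}{\bQ}_\mu=\sum_k\mu_k/|S_k|\ge1/Q$. By Lemma~\ref{lem:V}, $\V_2-\bP$ is a centered average of matrices with $\mu$-norm $O(\sqrt NQ)$ and mean squared $\mu$-norm $O(NQ)$. By \eqref{eq:bern} and $B_2\ge Qr$,
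\[
\norm{\V_2-\bP}_\mu^2\lesssim\frac{NQr}{B_2}\lesssim\frac{\min\{\eps,1/N\}}M .
\]
For large $M$, the error is at most $\min\{\eps,K_P/4\}$. Therefore $K_P/4\le K_{V_2}\le9K_P/4$ and $\ip{\bar\V_2}{\bar\bP}_\mu\ge K_P/2$. In particular $K_{V_2}\ge1/(4N)$ and $\rho:=\rho(\V_2)\ge2/9$.

\emph{Stage 3.} The entries of $\A_1$ are at most $C/Q$, so Lemma~\ref{lem:A} applies. Restrict $\Z$ and $\bm\Delta$ to the relevant coordinates. Then $\norm{\Z}_\mu^2\lesssim N^3Q$ and $\E\norm{\Z}_\mu^2\lesssim N(N+Q)$. By \eqref{eq:bern},
\[
\norm{\bm\Delta}_\mu^2\lesssim\frac{N(N+Q)r}{B_2}+\frac{N^2r}{B_2}\cdot\frac{NQr}{B_2}\lesssim\frac\eps M .
\]
Applying \eqref{eq:bern} to each column $\bm\Delta_k$, with a union bound, also gives
\[
\max_k\norm{\bm\Delta_k}\lesssim\sqrt{\frac{N(N+Q)\Lambda}{B_2}}+\frac{N^2\sqrt Q\,\Lambda}{B_2}\lesssim\frac1{\sqrt{MQ}} .
\]
Thus $\sigma_k=\One^\top\bm\Delta_k$ satisfies $|\sigma_k|\le\sqrt Q\norm{\bm\Delta_k}\le1/9$. Since $\norm{\bm q^{(k)}}^2\le C/Q$,
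\[
\Big\|\frac{\rho\bm q^{(k)}+\bm\Delta_k}{\rho+\sigma_k}-\bm q^{(k)}\Big\|=\frac{\norm{\bm\Delta_k-\sigma_k\bm q^{(k)}}}{\rho+\sigma_k}\le9(1+\sqrt C)\norm{\bm\Delta_k}.
\]
Hence $\norm{\A_2-\bQ}_\mu^2\lesssim\eps/M$, which proves the lemma for large $M$.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sgd}]
In both versions, $\V_1$ is feasible and $K_{V_1}\le1/N$. Combine Lemma~\ref{lem:final} with Lemma~\ref{lem:probe} or Lemma~\ref{lem:sgd}. The probing version uses $O(Nm+B_2)$ samples, and the SGD version uses $2B_1+2B_2$. The part $NQ(N+Q)\Lambda$ of $B_2$ is at most $Nm_0$ by \eqref{eq:m0}, and it is also at most $B_1$. This gives both sample bounds. Finally, \eqref{eq:H} needs $2N^2$ gradients on each of two batches, and every other step needs one gradient.
\end{proof}

\section{The minimax sample complexity}

This section proves Theorem~\ref{thm:minimax}.

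\subsection{Lower bounds}

Let $\bmu$ be uniform. Let $\bP$ send token $1$ to token $2$, and send every other token to the uniform distribution on $[N]\setminus\{2\}$. This matrix is doubly stochastic, and $\norm{\bP}_\mu^2=2/N$, so Assumption~\ref{ass}(c) holds. Given the inputs, $y=2$ with probability
\[
f=\sum_tq^{(x_{T+1})}_t\,\ind\{x_t=1\},
\]
and otherwise $y$ is uniform on the other tokens. Write $\kl$ for the Kullback--Leibler divergence between Bernoulli laws. Mutual information is at most the average divergence from any fixed reference law. So for any prior on $\bQ$, and any $[0,1]$-valued function $f_0$ of the inputs,
\begin{equation}\label{eq:MI}
I(\bQ;\text{data})\le n\,\E\kl(f,f_0).
\end{equation}

We will use the following \emph{block prior}. Fix $Q$ disjoint blocks of $J=\lfloor T/Q\rfloor$ positions. For each $k$ and each block, choose one position independently and uniformly, and give it weight $1/Q$ in $\bm q^{(k)}$. For $N,Q\ge2$ and $T\ge(NQ)^{10}$, we have $J\ge T/(2Q)\ge T^{9/10}$ and $\log T\ge20\log2$.

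\begin{lemma}\label{lem:fano}
Under the conditions of Theorem~\ref{thm:minimax}, $n^\star\ge N^2Q\log T/(8\kappa)$.
\end{lemma}

\begin{proof}
Use the block prior and $f_0=1/N$. Then $\E f=1/N$ and $\Var f=(1-1/N)/(NQ)$. Jensen's inequality for the measure with density $Nf$ gives
\[
\E[f\log(Nf)]\le\frac1N\log(N^2\E f^2)\le\frac\kappa N .
\]
From $\log x\le x-1$ and $\kappa\ge\log(1+2/Q)\ge1/Q$ we get
\[
\E\Big[(1-f)\log\frac{1-f}{1-1/N}\Big]\le\frac{\Var f}{1-1/N}=\frac1{NQ}\le\frac\kappa N .
\]
So $I(\bQ;\text{data})\le2n\kappa/N$ by \eqref{eq:MI}.

Given an estimate $\A$, guess each of the $NQ$ chosen positions by the largest entry in its block. Each wrong guess adds at least $1/(2NQ^2)$ to $\norm{\A-\bQ}_\mu^2$. As $\eps\le1/(4Q)$, an $\eps$-accurate estimate gets at least half of the guesses right. So the average probability of a correct guess is at least $3/8$. The positions are independent, and Fano's inequality for each of them gives
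\[
I(\bQ;\text{data})\ge NQ\big(\tfrac38\log J-\log2\big)\ge\tfrac14NQ\log T .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:assouad}
Under the conditions of Theorem~\ref{thm:minimax}, $n^\star\ge N(N+Q)/(4500\,\eps)$.
\end{lemma}

\begin{proof}
Let $\alpha=\sqrt{30Q\eps}\le1/2$. Take $S_k=[Q]$ and split it into $\lfloor Q/2\rfloor$ pairs, giving any leftover position weight $1/Q$. Give each pair the weights $(1+\alpha\sigma)/Q$ and $(1-\alpha\sigma)/Q$, with an independent uniform sign $\sigma$ for each pair and each $k$. There are $d\ge NQ/3$ signs, and Assumption~\ref{ass}(b) holds because $C\ge2$.

Let $R$ be the number of $t\le Q$ with $x_t=1$, and let $f_0=R/Q$. If $R\in\{0,Q\}$, then $f=f_0$. Otherwise, at most $\min\{R,Q-R\}$ pairs contain token $1$ exactly once, and $f_0(1-f_0)\ge\min\{R,Q-R\}/(2Q)$. Averaging over the signs gives
\[
\E_\sigma\kl(f,f_0)\le\frac{\E_\sigma(f-f_0)^2}{f_0(1-f_0)}\le\frac{2\alpha^2}Q .
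\]
Also $\Pr(R\ge1)\le\min\{1,Q/N\}\le2Q/(N+Q)$. So $I(\bQ;\text{data})\le120nQ\eps/(N+Q)$.

Guess each sign by comparing the two entries of $\A$ in its pair. Each wrong guess adds at least $2\alpha^2/(NQ^2)$ to the squared error. An $\eps$-accurate estimate therefore makes at most $NQ/60\le d/20$ mistakes. The average error probability is then at most $1/4+1/20=0.3$. Let $H$ be the binary entropy. By Fano's inequality and the concavity of $H$,
\[
I(\bQ;\text{data})\ge d\big(\log2-H(0.3)\big)\ge0.08\,NQ/3 .\qedhere
\]
\end{proof}

\subsection{Upper bound by exhaustive search}

In this subsection $\delta=1/4$ and $m=\lceil Mm_0\rceil$. We replace Stage 1 by the following procedure, which uses matrices $\bH$, $\bH'$, $\bH''$ from three independent stratified batches. Let $j_0=\lceil NQ/C\rceil$ and $j_1=\lceil j_0/2\rceil$. There are at least $j_0$ relevant pairs.
\begin{enumerate}
\item Find a set $\hat R$ of $j_0$ pairs for which some $\W$ with $\norm{\W}=1$ satisfies $\ip{\W}{\bH_{k,t}}\ge\gamma/2$ for all $(k,t)\in\hat R$.
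\item Let $\hat\bTh$ be the average of $\bH'_{k,t}$ over $\hat R$, and let $\hat\W=\hat\bTh/\norm{\hat\bTh}$.
\item Set $\hat S_k=\{t:\ip{\hat\W}{\bH''_{k,t}}\ge\gamma/8\}$.
\end{enumerate}
The saving comes from Step 1, which uses the fact that all relevant pairs share one direction $\bTh$.

\begin{lemma}\label{lem:scan}
For a set $R$ of pairs, let $\bH_R$ be the average of $\bH_{k,t}$ over $R$. With probability at least $15/16$, every set $R$ of $j_1$ irrelevant pairs satisfies $\norm{\bH_R}<\gamma/2$.
\end{lemma}

\begin{proof}
Condition on the labels. Assume that, for all $i$ and $k$, label $i$ occurs at most $2m\mu_i$ times among the samples with last token $k$. By the Chernoff bound, this fails with probability at most $N^2e^{-m/(3b)}\le1/32$.

Tokens at irrelevant positions remain i.i.d.\ with law $\bmu$. So, for fixed $R$, the matrix $\bH_R$ is an average of $j_1m$ independent centered matrices $\phi(y)\phi(x)^\top$. Let $\norm{\W}\le1$. The average variance of the scalars $\phi(y)^\top\W\phi(x)$ is at most $2\sum_i\mu_i\norm{\W^\top\phi(i)}^2\le2$. By \eqref{eq:phi}, they are bounded by $b$. They are also bounded by $4b\norm{\W}_\infty$, where $\norm{\W}_\infty$ is the largest absolute entry.

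Let $j=\lceil\kappa^2\rceil$, so that $j\le N\lesssim j_1$. Split any unit $\W$ into its $j$ largest entries in absolute value and the rest. The rest has entries at most $j^{-1/2}\le1/\kappa$.

\emph{The sparse part.} For a fixed unit $\W$, Lemma~\ref{lem:conc}(b) gives a constant $c>0$, depending only on $C$, such that
\begin{equation}\label{eq:bennett}
\Pr\big(\ip{\W}{\bH_R}\ge\gamma/8\big)\le\exp\Big(-\frac{j_1m\gamma}{16b}\log\Big(1+\frac{b\gamma}{16}\Big)\Big)\le e^{-cMj_1L}.
\end{equation}
For each support of size $j$, take a $1/2$-net of its unit sphere. Together these nets have at most $(5N^2)^j=e^{O(j_1L)}$ points. So, with probability at least $1-e^{-2j_1L}$, we have $\ip{\W}{\bH_R}<\gamma/4$ for all $j$-sparse $\W$ in the unit ball.

\emph{The rest.} Apply Lemma~\ref{lem:conc}(a) to $\mathcal W=\{\W:\norm{\W}\le1,\ \norm{\W}_\infty\le1/\kappa\}$. The expected supremum is at most $\E\norm{\bH_R}\le b/\sqrt{j_1m}$. With probability at least $1-e^{-2j_1L}$,
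\[
\sup_{\W\in\mathcal W}|\ip{\W}{\bH_R}|\lesssim\frac b{\sqrt{j_1m}}+\sqrt{\frac Lm}+\frac{bL}{\kappa m}\lesssim\frac\gamma{\sqrt M},
\]
where we used \eqref{eq:m0}. For large $M$, the supremum is below $\gamma/4$.

A union bound over $R$ costs at most $2(NT)^{j_1}(4NT)^{-2j_1}\le1/32$.
\end{proof}

\begin{lemma}\label{lem:search}
The procedure above finds $\hat S_k=S_k$ for all $k$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
We use the event of Lemma~\ref{lem:scan} and five further events. Each of these five fails with probability at most $1/80$ when $M$ is large. The first is that all three batches are formed.

Fix a unit $\W$ and a relevant pair. By \eqref{eq:pair}, the law of $(y,x_t)$ has density at most $1+b\omega_{k,t}$ with respect to $\bmu\otimes\bmu$. So $\phi(y)^\top\W\phi(x_t)$ has second moment at most $1+b\omega_{k,t}$, and it is bounded by $b$. By \eqref{eq:bern}, \eqref{eq:m0}, \eqref{eq:signal} and a union bound, with probability at least $79/80$,
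\begin{equation}\label{eq:fixed}
|\ip{\W}{\bH_{k,t}-q^{(k)}_t\bTh}|\le\omega_{k,t}/10\quad\text{for all relevant }(k,t).
\end{equation}

\emph{Step 1.} Taking $\W=\bTh/\norm{\bTh}$ in \eqref{eq:fixed} shows that a set $\hat R$ exists. By Lemma~\ref{lem:scan}, any such set contains fewer than $j_1$ irrelevant pairs. So at least half of its pairs are relevant.

\emph{Step 2.} Given $\hat R$, the mean of $\hat\bTh$ is a positive multiple of $\bTh$ with norm at least $\gamma/2$. Tokens at different positions are independent, so for any $S\subseteq[T]$,
\[
\E_k\Big\|\phi(y)\sum_{t\in S}\phi(x_t)^\top\Big\|^2\le bN|S| .
\]
Hence $\E\norm{\hat\bTh-\E\hat\bTh}^2\le bN/(j_0m)\lesssim\gamma^2/M$. By Markov's inequality we may assume $\norm{\hat\bTh-\E\hat\bTh}\le\gamma/4$. Then $\ip{\hat\W}{\bTh}\ge\norm{\bTh}/3$.

\emph{Step 3.} Condition on $\hat\W$. By \eqref{eq:fixed} for the third batch, every relevant pair has score at least $(1/3-1/10)\gamma>\gamma/8$. At an irrelevant pair, the summands of the score are centered, are bounded by $b$, and have variance at most $1$. As in \eqref{eq:bennett}, the score reaches $\gamma/8$ with probability at most $e^{-cML}$. A union bound over the $NT$ pairs finishes the proof.
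\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Lemmas~\ref{lem:fano} and~\ref{lem:assouad} give the lower bound, and both use one fixed $\bP$. Lemmas~\ref{lem:search} and~\ref{lem:final}, with $\V_1=\V_0$, give $n^\star\lesssim Nm_0+B_2$. Under the conditions of the theorem, $L\asymp\log T$ and $Q\Lambda\lesssim1/\eps$. So this is the claimed upper bound.
\end{proof}

\section{The low-degree lower bound}\label{app:lowdeg}

In this section, $\E_0$ and $\E_1$ denote expectations under $\Pr_0$ and $\Pr_1$.

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
Draw $\bQ$ from the block prior. Independently, build an $N\times N$ matrix $h$ from $2\times2$ blocks $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with independent uniform signs. Put $P_{ij}=(1+h_{ij})/N$. Then $\bP$ is doubly stochastic and $K_P=1/N=\norm{\bmu}^2$, so Assumption~\ref{ass} holds.

For an instance $\vartheta=(\bP,\bQ)$, the likelihood ratio of one sample $z$ with respect to $\Pr_0$ is $1+\psi_\vartheta(z)$, where
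\[
\psi_\vartheta(z)=\sum_tq^{(x_{T+1})}_th_{yx_t},\qquad\E_0\psi_\vartheta=0 .
\]
The likelihood ratio of $n$ samples is therefore $\sum_{I\subseteq[n]}\E_\vartheta\prod_{i\in I}\psi_\vartheta(z_i)$. Its terms are mutually orthogonal under $\Pr_0$, and those with $|I|>D$ are orthogonal to $F$. Let $\vartheta'$ be an independent copy of $\vartheta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ldlr}
|\E_1F-\E_0F|^2\le\Var_0F\cdot\sum_{d=1}^D\binom nd\,\E_{\vartheta,\vartheta'}\big(\E_0[\psi_\vartheta\psi_{\vartheta'}]\big)^d .
\end{equation}

The rows of $h$ sum to zero, so terms with different positions vanish, and
\[
\E_0[\psi_\vartheta\psi_{\vartheta'}]=\frac{RY}{NQ^2}.
\]
Here $R\sim\mathrm{Binomial}(NQ,1/J)$ counts the pairs that are relevant in both instances. The variable $Y=N^{-2}\sum_{i,j}h_{ij}h'_{ij}$ is an average of $N^2/4$ independent signs, and it is independent of $R$. Odd moments of $Y$ vanish. For even $d$, comparison with Gaussian moments gives $\E Y^d\le(2\sqrt d/N)^d$.

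For $R$, we use $\Pr(R=j)\le(NQ/J)^j\le T^{-4j/5}$ and $j^d\le(2d/(e\log T))^d\,T^{j/2}$. Summing over $j\ge1$ gives
\[
\E R^d\le2T^{-3/10}\Big(\frac{2d}{e\log T}\Big)^d .
\]
Since $\binom nd\le(en/d)^d$, the term of \eqref{eq:ldlr} with even index $d\le D$ is at most
\[
2T^{-3/10}\Big(\frac{4n\sqrt d}{N^2Q^2\log T}\Big)^d\le2T^{-3/10}\,2^{-d}.
\]
The sum over even $d\ge2$ is at most $T^{-3/10}$.
\end{proof}

\begin{remark}[From learning to testing]
Suppose a learner returns $\A$ with $\norm{\A-\bQ}_\mu^2\le1/(4Q)$ on the instances above, with probability at least $3/4$. Run it on the data, and accept $\Pr_0$ if it returns $\A=\bm 0$. Otherwise, for a fresh sample, put
\[
\Z=\norm{\A}_\mu^{-1}\,\phi(y)\sum_ta^{(x_{T+1})}_t\phi(x_t)^\top .
\]
Under $\Pr_0$, this matrix is centered and has second moment at most $1$ in every direction. Under an instance $\vartheta$, these second moments are at most $2$, because $1+\psi_\vartheta\le2$. If the learner succeeded, then also $\norm{\E\Z}=\ip{\A}{\bQ}_\mu/\norm{\A}_\mu\ge1/(3\sqrt Q)$.

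The inner product of two independent averages of $B$ copies of $\Z$ has mean $\norm{\E\Z}^2$ and variance at most $4N^2/B^2+4\norm{\E\Z}^2/B$. Compare it with $1/(18Q)$. By Chebyshev's inequality, for a suitable $B=O(NQ)$ this test is correct with probability at least $2/3$ under both $\Pr_0$ and $\Pr_1$.
\end{remark}

\end{document}
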